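# Global Convergence of Online Deterministic Annealing: Bifurcation Certificates and Polynomial Cooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online deterministic annealing trains a codebook from a data stream by gradient-free updates, and enlarges it by splitting codevectors as a temperature $T$ is lowered. Its convergence theorem, due to Mavridis and Baras, is local and concerns a fixed temperature. We prove a global theorem for the whole annealing process. For every smooth nondegenerate Bregman divergence and every compactly supported density of finite entropy, one pass with an explicit polynomial cooling schedule drives the gap to the minimum free energy, over codebooks of all sizes, to zero almost surely. The initial codebook is arbitrary, and new codevectors arise only by splitting. The proof rests on an inequality that turns the local bifurcation test into a certificate of global near-optimality. For squared Euclidean distortion, every equilibrium passing the test is within $TJ/2$ nats of the optimum in any dimension, where $J$ is the Fisher information of the data. It is within $O(T^s)$ if the log-density has $s$ bounded derivatives. Strong $L^1$ consistency and asymptotic global optimality follow for tree-structured and multi-resolution architectures.

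## I. Introduction

A system that learns from streaming data must decide how complex its model should be while it fits that model. Deterministic annealing [3] ties this decision to a temperature. The data are represented by codevectors that minimize a free energy, and a codevector splits when the temperature falls below a critical value. The objective is not convex in the codevector locations, so it is natural to ask how good the resulting codebook is.

Mavridis and Baras [1], [2] developed an online version of this method for Bregman divergences. Their central result [1, Thm. 3] states that, at a fixed temperature, the learning rule converges almost surely to a locally stable solution. From it they derive consistency of the associated density estimators, including the tree-structured and multi-resolution ones [1, Thms. 4, 8, 9]. That derivation assumes a continuous density, lets the rule converge at each temperature, and treats its limit as a global minimizer [1, App. C]. The last step does not follow from local convergence. Optimal codevectors can appear far from all existing ones, where splitting does not detect them [4], [5].

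The learning rule is a form of online EM, whose general theory gives convergence to stationary points [6]. Global results for population EM and gradient EM concern data that are exactly a Gaussian mixture, for instance a well-separated [7] or a univariate one [8]. Other global methods explore the whole domain. They optimize weights on a fixed alphabet [9], start from a measure of full support [10], [11], or create particles where the optimality conditions fail [12]. With particles initialized at the data, the method of [10] can converge to a suboptimal limit [11]. We know of no global guarantee for a general source when the codebook grows only by splitting.

In this work we supply such a guarantee. We first bound the optimality gap of any codebook by two local quantities and a term that vanishes with the temperature (Theorem 1). For squared Euclidean distortion, that term adapts to every order of smoothness (Theorem 2). The learning rule dissipates one local quantity and splitting dissipates the other. This yields our main result, Theorem 3, which strengthens the conclusions of [1] in three ways:

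- Local convergence becomes asymptotic global optimality.
- The iterated limit becomes a single run with finitely many observations per temperature and an explicit rate.
- Continuity of the density is replaced by finite entropy.

The recursion of [1] is unchanged. The loop around it is modified as described in Section III.

Several ingredients have precedents. Applying a logarithmic Sobolev inequality to posterior distributions is the idea behind Efroimovich's inequality [13] and its extensions [14]. Gaussian integration by parts was applied to local optima of mixture likelihoods in [15]. The second-order gain from splitting appears in [3] and [16]. Our benchmark for the free energy is the high-resolution rate-distortion formula [17], and our treatment of smooth densities borrows approximate deconvolution from [18]. The histogram argument follows [19].

Section II studies the equilibria of the learning rule, and Section III proves global convergence. Section IV treats trees and multiple resolutions, and Section V discusses the scope of the results.

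## II. Online Deterministic Annealing and Its Equilibria

### A. The Optimization Problem

The observations are independent copies of a random vector $X\in S\subseteq\mathbb R^d$ with density $p$, extended by zero outside $S$. Distortion is measured by
$$d_\phi(x,\mu)=\phi(x)-\phi(\mu)-\langle\nabla\phi(\mu),x-\mu\rangle,\qquad H:=\nabla^2\phi .$$
The *Euclidean case* is $d_\phi(x,\mu)=\frac12|x-\mu|^2$.

**Assumption 1.** The set $S$ is compact and convex. The function $\phi$ is $C^3$, with $H\succ0$, on a compact convex neighborhood $S'$ of $S$. The entropy is finite: $\mathbb E\log_+p(X)<\infty$.

This asks for somewhat more regularity of $\phi$ than [1]. It covers the Euclidean case, and the generalized Kullback–Leibler divergence on compact convex subsets of the open positive orthant. The density may be unbounded and discontinuous, and its support may be disconnected.

A *codebook* is a probability measure $\nu=\sum_{i=1}^K\rho_i\delta_{\mu_i}$ with $\mu_i\in S$ and $\rho_i>0$. At temperature $T$, which is $\lambda/(1-\lambda)$ in the notation of [1], put
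$$\kappa(x,\mu)=e^{-d_\phi(x,\mu)/T},\qquad f_\nu(x)=\sum_i\rho_i\kappa(x,\mu_i),\qquad w_i(x)=\frac{\rho_i\kappa(x,\mu_i)}{f_\nu(x)} .$$
Given $X$, let $Q$ equal $\mu_i$ with probability $w_i(X)$, and write $q_i=\mathbb E\,w_i(X)$. The rule of [1] updates weights as well as locations, so its objective is the mass-constrained free energy [3]:
$$\mathcal F_T(\nu)=-\mathbb E\log f_\nu(X)=\tfrac1T\,\mathbb E\,d_\phi(X,Q)+I(X;Q)+\mathrm{KL}(q\|\rho).$$

Let $\mathcal F_T^*$ be its infimum over codebooks of all sizes. The gap $\mathcal F_T(\nu)-\mathcal F_T^*$ is measured in nats. It bounds the excess of $I(X;Q)$ over the rate-distortion function at distortion $\mathbb E\,d_\phi(X,Q)$.

Each codebook also gives a density estimate $\hat p$. We set
$$c_T(x)=\frac{\sqrt{\det H(x)}}{(2\pi T)^{d/2}},\qquad \hat p=c_Tf_\nu,\qquad G_T(\nu)=\mathbb E\log\frac{p(X)}{\hat p(X)} .$$
The difference $G_T-\mathcal F_T$ does not depend on $\nu$.

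### B. The Learning Rule and the Bifurcation Test

With $\sigma_i=\rho_i\mu_i$ and stepsize $\alpha$, the rule of [1] processes an observation $x$ by
$$\rho_i\leftarrow\rho_i+\alpha\,[w_i(x)-\rho_i],\qquad \sigma_i\leftarrow\sigma_i+\alpha\,[x\,w_i(x)-\sigma_i],\qquad \mu_i\leftarrow\sigma_i/\rho_i . \tag{1}$$
A codebook is an *equilibrium* if the mean update vanishes, that is, if $Q\sim\nu$ and $\mathbb E[X|Q]=Q$. We call an equilibrium *stable* if
$$\mathrm{Cov}(X|Q)\preceq T\,H(Q)^{-1}.$$
This says that no codevector has crossed the bifurcation threshold of [1, Thm. 5].

We need only an averaged form of this test. Define the *bifurcation index* of any codebook by
$$\mathcal B=\mathbb E\Big[\tfrac1T\,|H(Q)(X-Q)|^2-\operatorname{tr}H(Q)\Big].$$
Stable equilibria have $\mathcal B\le0$. In the Euclidean case, $\mathcal B=\mathbb E|X-Q|^2/T-d$.

**Remark 1.** A stable equilibrium need not be optimal. In the Euclidean case on the line, let $X=Y+U$. Here $Y=\pm4$ with probability $1/64$ each, $Y=0$ otherwise, and $U$ is independent and uniform on $[-\frac12,\frac12]$. Since $\operatorname{Var}X=7/12$, the codebook $\delta_0$ is a stable equilibrium for all $T\ge1$. Yet the derivative of $\mathcal F_1$ in the direction $\delta_4-\delta_0$ is $1-\mathbb Ee^{4X-8}\le1-e^8/64<0$. A certificate based on stability must therefore contain an error term.

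### C. Global Optimality from the Bifurcation Test

Write $J(g)=4\int_{\mathbb R^d}|\nabla\sqrt g|^2$ for the Fisher information, with $J(g)=\infty$ unless $\sqrt g\in H^1(\mathbb R^d)$. Unless stated otherwise, $c,C>0$ denote constants depending only on $(S,\phi,p)$.

**Theorem 1.** *Under Assumption 1, there are $C,T_0>0$ and a concave function $\omega$, with $\omega(T)\ge T$ and $\omega(T)\to0$ as $T\to0$, such that every codebook satisfies, for all $T\le T_0$,*
$$G_T(\nu)\le \mathrm{KL}(q\|\rho)+C\big(\mathcal B_++\omega(T)\big),\qquad \mathcal B\ge-C\omega(T), \tag{2}$$
$$-C\omega(T)\le G_T(\nu),\qquad \|\hat p-p\|_{L^1(S)}^2\le C\big(G_T(\nu)_++\omega(T)\big). \tag{3}$$
*One may take*

1. *$\omega(T)=T^{r/16}$ if $p$ is bounded and $\|p(\cdot+v)-p\|_1=O(|v|^r)$ for some $r\in(0,1]$;*
2. *$\omega(T)=T^{1/3}$ if $J(p)<\infty$;*
3. *$\omega(T)=T$ if $J(p)<\infty$ in the Euclidean case.*

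*Except in case 3, the function constructed satisfies $\omega(T)\ge T^{1/3}$.*

*Proof.* Given in Appendix A. ∎

**Corollary 1.** *For $T\le T_0$, every stable equilibrium, of any size, satisfies $\mathcal F_T(\nu)-\mathcal F_T^*\le C\omega(T)$.*

*Proof.* We have $q=\rho$ and $\mathcal B_+=0$, so $G_T(\nu)\le C\omega(T)$ by (2). Every competing codebook has $G_T\ge-C\omega(T)$ by (3). ∎

### D. Case of the Squared Euclidean Distance

In this subsection $S=\mathbb R^d$, and $\nu$ may be any probability measure, with sums replaced by integrals. Then $\hat p=\nu*\mathcal N(0,TI)$ is a probability density, so
$$0\le\mathcal F_T(\nu)-\mathcal F_T^*\le\mathrm{KL}(p\|\hat p).$$

**Theorem 2.** *Suppose $\mathbb E|X|^2<\infty$ and $J(p)<\infty$. Every equilibrium satisfies the following bounds.*

*(a) $\mathrm{KL}(p\|\hat p)\le\mathcal B+\frac12TJ(p)$.*

*(b) If $\nabla\log p$ is $L$-Lipschitz, then $\mathrm{KL}(p\|\hat p)\le\mathcal B+\frac12L^2T^2(d+\mathcal B)$.*

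*(c) Let $s\ge2$ be an integer. If $\log p\in C^s$ and its derivatives of orders $1,\dots,s$ are bounded by $L$, then*
$$\mathrm{KL}(p\|\hat p)\le2\mathcal B_++CT^s\qquad(T\le T_0),$$
*where $C$ and $T_0$ depend only on $d,s,L$.*

*The exponent in (c) is optimal. For a suitable $L$ and every small $T$, some density in this class has $\mathrm{KL}(p\|\hat p)\ge c\,(T/\log(1/T))^s$ for every $\nu$, with $c=c(d,s)>0$.*

*Proof.* Given in Appendix B. ∎

Over each of these smoothness classes, the worst stable equilibrium thus approximates $p$ at the same rate as the global minimizer, up to a logarithmic factor.

## III. Global Convergence of the Online Learning Rule

### A. The Annealing Schedule

Let $\Pi(\mu)=\arg\min_{y\in S}d_\phi(y,\mu)$ be the Bregman projection onto $S$, and let $e_1,\dots,e_d$ be the coordinate vectors. Fix $t_0\ge32$ such that $S'$ contains all points within distance $t_0^{-2/5}$ of $S$.

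**Algorithm 1 (Progressive Partitioning with Polynomial Cooling).** Start from any codebook, for example a single point. For $t=t_0,t_0+1,\dots$, set $T=T_t=t^{-1/5}$ and perform four stages.

1. *Merge.* In a grid of cubes of side $T^3$, combine the codevectors in each cube by adding their $\rho_i$ and their $\sigma_i$. Let $K$ be the number that remain.
2. *Regularize.* Set $\rho_i\leftarrow(1-T^4)\rho_i+T^4/K$ and $\sigma_i\leftarrow\rho_i\mu_i$.
3. *Learn.* Apply (1) to the next $N=\lceil KT^{-9}\rceil$ observations, with $\alpha=T^{12}/K$.
4. *Split.* Replace each $\mu_i$ by the $2d$ points $\Pi(\mu_i\pm T^2e_j)$, each of weight $\rho_i/(2d)$.

Compared with [1, Alg. 1], the cooling is slower and each level has a prescribed length and stepsize. Perturbations are made along all coordinates and projected onto $S$. Nearby codevectors are merged at their centroid, and idle ones are kept at a small weight instead of being deleted. No parameter depends on $p$.

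### B. Convergence and Consistency

Let $\nu_n$ be the codebook just after the $n$-th observation, $T(n)$ its temperature, and $\hat p_n$ its density estimate.

We also consider the histogram estimator of [1]. Take the Voronoi cells $S_i\subseteq S$, with respect to $d_\phi$, at the start of the learning stage of level $t$. On $S_i$, let $\tilde p_t$ be the fraction of that level's observations falling in $S_i$, divided by $\mathrm{Vol}(S_i)$.

**Theorem 3.** *Under Assumption 1, Algorithm 1 satisfies $T(n)\le Cn^{-1/(3d+14)}$. From every initial codebook, almost surely, for all large $n$,*
$$\mathcal F_{T(n)}(\nu_n)-\mathcal F^*_{T(n)}\le C\,\omega(T(n)),\qquad \|\hat p_n-p\|_{L^1(S)}\le C\sqrt{\omega(T(n))},$$
*where $\omega$ is the function in Theorem 1. Moreover, $\|\tilde p_t-p\|_{L^1(S)}\to0$ almost surely.*

*Proof.* Given in Appendix C. ∎

In the Euclidean case with $J(p)<\infty$, for example, the gap to the global minimum is almost surely $O(n^{-1/(3d+14)})$.

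### C. Complexity

The algorithm stores $O(T^{-3d})$ codevectors, evaluates one divergence per codevector at each update, and uses each observation once. It reaches temperature $T$ after $O(T^{-3d-14})$ observations. In fixed dimension, the cost of reaching temperature $T$ is therefore polynomial in $1/T$.

## IV. Tree-Structured Learning in Multiple Resolutions

In the hierarchical architecture of [1], the upper layers of a tree route each observation to a leaf, possibly using coarse features. The leaves are trained at full resolution.

Suppose the upper layers are frozen at an almost surely finite stopping time and define a finite measurable partition $\{\tilde S_j\}$ of $S$. Nothing else is assumed about them, so nonlinear features are allowed. Discard the leaves with $\pi_j:=\mathbb P(X\in\tilde S_j)=0$. Let each remaining leaf run Algorithm 1, with domain $S$, on the later observations routed to it.

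Let $\nu_{j,t}$ be the codebook of leaf $j$ at the end of its learning stage at level $t$, and $\hat p_{j,t}$ its density estimate. Let $\hat\pi_{j,t}$ be the empirical frequency of leaf $j$ once all leaves have completed that level. The free energy of the tree is
$$\mathcal F_t^{\rm tree}=-\sum_j\mathbb E\Big[\mathbf 1_{\tilde S_j}(X)\log\big(\hat\pi_{j,t}f_{\nu_{j,t}}(X)\big)\Big].$$
In this expression an observation can use only the codevectors of its own leaf.

**Theorem 4.** *Under Assumption 1, almost surely,*
$$0\le\mathcal F_t^{\rm tree}-\mathcal F^*_{T_t}\to0,\qquad \Big\|\sum_j\hat\pi_{j,t}\mathbf 1_{\tilde S_j}\hat p_{j,t}-p\Big\|_1\to0 .$$
*The histogram on the Voronoi cells within the leaves, with leaf $j$ weighted by $\hat\pi_{j,t}$, also converges to $p$ in $L^1$ almost surely.*

*Proof.* Given in Appendix D. ∎

The benchmark $\mathcal F_T^*$ ranges over unstructured codebooks. Asymptotically, neither the tree constraint nor the use of coarse features costs any free energy.

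**Remark 2.** For classification with finitely many classes, each satisfying Assumption 1, run one estimator per class and weight it by the empirical class frequency. The excess error of the plug-in rule is at most the sum of the $L^1$ errors of the weighted class densities. The rule is therefore strongly Bayes risk consistent.

## V. Conclusion

At low temperature, the bifurcation test certifies that an equilibrium is nearly optimal among all codebooks. As a result, the online rule, combined with local splitting and polynomial cooling, is asymptotically globally optimal and strongly consistent.

The optimality is asymptotic in the temperature, and Remark 1 shows that stability cannot certify exact optimality at a fixed one. The exponents in Algorithm 1 were chosen to keep the proof short, and we claim no minimax rate in $n$. We have not proved the same guarantee for the geometric schedule of [1].

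## Appendix A. Proof of Theorem 1 (The Bifurcation Certificate)

We use the Bakry–Émery logarithmic Sobolev inequality in the following form [20]. Let $\gamma\propto e^{-U}$ be a probability density on a convex set, with $\nabla^2U\succeq aI$ and $a>0$. Then every density $\pi$ on that set with $\sqrt{\pi/\gamma}\in H^1(\gamma)$ satisfies
$$\mathrm{KL}(\pi\|\gamma)\le\frac1{2a}\int\pi\,|\nabla\log(\pi/\gamma)|^2 . \tag{4}$$

Take $T$ small enough that all points used below lie in the interior of $S'$. Put
$$z_i(x)=\frac{H(\mu_i)(x-\mu_i)}{\sqrt T},\qquad y_i(x)=\frac{\nabla\phi(x)-\nabla\phi(\mu_i)}{\sqrt T}.$$
Assumption 1 gives
$$c|z|\le|y|\le C|z|,\qquad \sqrt T|z|\le C,\qquad |y-z|\le C\sqrt T|z|^2 .$$
A bar denotes the average over $i$ with weights $w_i(x)$. Differentiation gives
$$\sqrt T\,\nabla\log f_\nu=-\bar y,\qquad \sqrt T\,\nabla w_i=w_i(\bar y-y_i).$$

Let $\psi_x(u)=\log\sum_iw_i(x)e^{-\langle u,y_i(x)\rangle}$. The differences $d_\phi(x,\mu_i)-d_\phi(x,\mu_j)$ are affine in $x$, so
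$$w_i(x+\sqrt Tu)=w_i(x)\,e^{-\langle u,y_i(x)\rangle-\psi_x(u)} . \tag{5}$$
The function $\psi_x$ is convex, vanishes at $0$, and has gradient $-\bar y(x+\sqrt Tu)+O(|u|)$. Hence
$$\psi_x(u)\le\langle u,\nabla\psi_x(u)\rangle\le|u|\,|\bar y(x+\sqrt Tu)|+C|u|^2 . \tag{6}$$

For $g\ge0$ on $S'$, write $\mathbb E_gA=\sum_i\int g\,w_iA_i$. Let $\gamma_i=\kappa(\cdot,\mu_i)/Z_i$ be normalized to a probability density on $S'$. Define
$$\mathcal M(g)=\mathbb E_g|z|^2,\qquad \mathcal B(g)=\mathbb E_g\big[|z|^2-\operatorname{tr}H(\mu)\big],\qquad \Phi(g)=\sum_i\int g\,w_i\log\frac{g\,w_i}{\gamma_i\int g\,w_i}.$$
Then $\mathcal B(p)=\mathcal B$, and $\mathcal M:=\mathcal M(p)\le C+\mathcal B_+$. The functional $\Phi$ is nonnegative, and it is subadditive by the log-sum inequality.

**Step 1: Reduction.** We have $d_\phi(x,\mu)=\frac12\langle H(\mu)(x-\mu),x-\mu\rangle+O(|x-\mu|^3)$. Both $d_\phi$ and its quadratic part are at least $c|x-\mu|^2$. Also $|\log(c_T(x)/c_T(\mu))|\le C|x-\mu|$. Comparison with a Gaussian integral therefore gives
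$$Z_i\,c_T(\mu_i)=1+O(\sqrt T),\qquad Z:=\int_S\hat p\le1+C\sqrt T .$$
Since $G_T=\mathrm{KL}(p\|\hat p/Z)-\log Z$, we obtain
$$G_T\ge-C\sqrt T,\qquad \mathrm{KL}(p\|\hat p/Z)\le G_T+C\sqrt T,\qquad 1-Z\le\min(1,G_T).$$
With Pinsker's inequality, these prove (3) whenever $\omega\ge\sqrt T$.

Substituting the definition of $w_i$ in $\Phi(p)$ gives
$$G_T=\mathrm{KL}(q\|\rho)+\Phi(p)-\mathbb E\log\big(Z_Q\,c_T(X)\big).$$
The last term is $O(\sqrt T(1+\mathcal M))$. Because $\mathcal M\le C+\mathcal B_+$ and $\Phi\ge0$, both parts of (2) will follow from
$$\mathcal B\ge c\,\Phi(p)-C\omega(T)(1+\mathcal M). \tag{7}$$

**Step 2: Functions of finite Fisher information.** Let $g\ge0$ have compact support in the interior of $S'$ and $J(g)<\infty$. We claim that
$$\mathcal B(g)\ge c\,\Phi(g)-C\big(TJ(g)+T^{1/3}\mathcal M(g)\big). \tag{8}$$

Let $v_i$ be the Euclidean projection of $z_i$ onto the centered ball of radius $A=T^{-1/6}$. From $\sum_i\int\operatorname{div}(g\,w_iv_i)=0$ we get
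$$\mathbb E_g\big[\langle v,y\rangle-\sqrt T\operatorname{div}v\big]=\mathbb E_g\big\langle\bar v,\;\bar y+\sqrt T\,\nabla\log g\big\rangle . \tag{9}$$
The Jacobian of the projection is positive semidefinite, and is the identity inside the ball. Thus
$$\sqrt T\operatorname{div}v_i\ge\operatorname{tr}H(\mu_i)-C|z_i|^2/A^2 .$$
We also have $|z|^2\ge\langle v,z\rangle+|z-v|^2$. Replacing $y$ by $z$ on either side of (9) costs at most $CA\sqrt T\,\mathcal M(g)$. Since $A\sqrt T=A^{-2}=T^{1/3}$, it follows that
$$\mathcal B(g)\ge\mathbb E_g\big[|z-v|^2+\langle\bar v,\bar z\rangle+\sqrt T\langle\bar v,\nabla\log g\rangle\big]-CT^{1/3}\mathcal M(g).$$

Now use $2\langle\bar v,\bar z\rangle=|\bar v|^2+|\bar z|^2-|\bar z-\bar v|^2$. Apply Jensen's inequality to $|\bar z-\bar v|^2$, and Young's inequality to the term containing $\nabla\log g$. This yields
$$\mathcal B(g)\ge\tfrac12\mathbb E_g\big[|z-v|^2+|\bar z|^2\big]-\tfrac12TJ(g)-CT^{1/3}\mathcal M(g).$$
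Next, $|y-z|\le C\sqrt T|z|(A+|z-v|)\le C(T^{1/3}|z|+|z-v|)$, so
$$\mathbb E_g|\bar y|^2\le C\,\mathbb E_g\big[|z-v|^2+|\bar z|^2\big]+CT^{2/3}\mathcal M(g).$$
Finally, $g\,w_i/\gamma_i$ is a constant multiple of $g/f_\nu$. Applying (4) to each $\gamma_i$, with $a=c/T$, and summing gives
$$\Phi(g)\le C\,\mathbb E_g\big|\sqrt T\,\nabla\log g+\bar y\big|^2\le C\big(TJ(g)+\mathbb E_g|\bar y|^2\big).$$
The last three displays prove (8).

**Step 3: Functions of small mass.** Let $0\le g\le p$ and $m=\int g$. We claim that
$$\mathcal B(g)\ge c\,\Phi(g)-C\Big(\sqrt m+\int g\log_+p\Big). \tag{10}$$

Assume $m>0$. In this step only, let $X$ have density $g/m$, with the same association probabilities. Then
$$\Phi(g)/m=I(X;Q)+\mathbb E\log\frac{g(X)}m+\mathbb E\Big[\frac{d_\phi(X,Q)}T+\log Z_Q\Big].$$
The last expectation is at most $C\mathcal M(g)/m+\frac d2\log T+C$.

Let $[X]$ be the cube containing $X$ in a grid of side $\sqrt T$. Its entropy is at most $C-\frac d2\log T$. Let $X'$ be a conditionally independent copy of $X$ given $[X]$. Convexity of relative entropy, followed by (5) and (6), gives
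$$I(X;Q\,|\,[X])\le\mathbb E\,\mathrm{KL}\big(w(X)\|w(X')\big)\le C\big(1+\mathbb E|\bar y(X)|\big)\le C\big(1+\mathcal M(g)/m\big).$$
The quantity $I(X;Q)$ is at most the sum of these two bounds. The terms in $\log T$ cancel, leaving
$$\Phi(g)\le C\mathcal M(g)+Cm\log(e/m)+\int g\log_+p .$$
Since $\mathcal M(g)\le\mathcal B(g)+Cm$ and $m\log(e/m)\le2\sqrt m$, this proves (10).

**Step 4: General densities.** We approximate $p$ by a function covered by Step 2, supported where the conditional distortion is controlled. Put
$$h=T^{1/4},\qquad \varepsilon=h+\sup_{|v|\le h}\|p(\cdot+v)-p\|_1,\qquad \tau=\varepsilon^{-1/4},\qquad \eta=\sqrt\varepsilon\,(1+\mathcal M).$$
Translation is continuous in $L^1$, so $\varepsilon\to0$ as $T\to0$. Assume $\varepsilon\le1$ and $2\sqrt{dT}\le h$. Define
$$\Gamma=\big\{x\in S:\ |\bar y(x\pm2\sqrt{dT}\,e_j)|\le\tau\ \text{ for all }j\text{ and both signs}\big\}.$$
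Each of these shifts changes probabilities by at most $\varepsilon$. Markov's inequality then gives
$$\mathbb P(X\notin\Gamma)\le2d\,\big(C\mathcal M/\tau^2+\varepsilon\big)\le C\eta .$$

Fix $x\in\Gamma$. By (6), $\psi_x\le C\tau$ at the points $\pm2\sqrt d\,e_j$, whose convex hull contains the ball of radius $2$. Convexity and $\psi_x(u)\ge-\psi_x(-u)$ imply $|\psi_x|\le C\tau$ on that ball.

For $x'=x+\sqrt Tu$ with $|u|\le1$, identity (5) now gives
$$\sum_iw_i(x')\,e^{\pm\langle e_j,y_i(x)\rangle}=e^{\psi_x(u\mp e_j)-\psi_x(u)}\le e^{C\tau}.$$
Integrating the resulting exponential tail bound, and using $|z_i(x')|\le C(1+|y_i(x)|)$, we obtain
$$\sum_iw_i(x')|z_i(x')|^2\le C\tau^2\qquad\text{whenever }\operatorname{dist}(x',\Gamma)\le\sqrt T . \tag{11}$$

Fix a probability density that is the square of a smooth function supported in the unit ball. Let $p_h$ be the convolution of $p$ with this density scaled to radius $h$. Then $\|p_h-p\|_1\le\varepsilon$, and $J(p_h)\le C/h^2$ by convexity of $J$. Set
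$$\zeta=\big(1-\operatorname{dist}(\cdot,\Gamma)/\sqrt T\big)_+,\qquad g=\zeta^2p_h ,$$
with $\zeta=0$ if $\Gamma$ is empty. Since $\nabla\zeta=0$ almost everywhere on $\Gamma$,
$$TJ(g)\le2TJ(p_h)+8\int_{\Gamma^c}p_h\le C\eta .$$

Write $g_1=\min(p,g)$, $g_2=p-g_1$ and $g_3=g-g_1$, with masses $m_1,m_2,m_3$. Then $m_2\le C\eta$ and $m_3\le\varepsilon$. By (11), $\mathcal M(g_3)\le C\tau^2\varepsilon=C\sqrt\varepsilon$. Consequently
$$\mathcal B\ge\mathcal B(g)+\mathcal B(g_2)-C\sqrt\varepsilon,\qquad \mathcal M(g)\le\mathcal M+C . \tag{12}$$

Up to terms linear in $g$, the functional $\Phi(g)$ equals $\int g\log g-\sum_i(\int gw_i)\log\int gw_i$. The first term is superadditive. Applying the log-sum inequality to the second gives
$$\Phi(g_1)+\Phi(g_3)-\Phi(g)\le m_1\log\frac{m_1+m_3}{m_1}+m_3\log\frac{m_1+m_3}{m_3}\le2\sqrt\varepsilon .$$
By subadditivity and nonnegativity of $\Phi$,
$$\Phi(p)\le\Phi(g)+\Phi(g_2)+2\sqrt\varepsilon . \tag{13}$$

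Apply (8) to $g$ and (10) to $g_2$, noting that
$$\int g_2\log_+p\le m_2\log(1/\varepsilon)+\mathbb E\log_+(\varepsilon p(X)).$$
With (12) and (13), this proves (7) for
$$\omega(T)=\varepsilon^{1/4}+\mathbb E\log_+(\varepsilon p(X)).$$
This function is bounded, is at least $T^{1/3}$, and tends to zero by dominated convergence. Its least concave majorant has the same three properties, and we use it in place of $\omega$.

**Step 5: The explicit rates.** In case 1, $\varepsilon=O(T^{r/4})$ and the expectation vanishes for small $T$. In case 2, apply (8) directly to $g=p$.

In case 3, $y=z$. Normalize $\gamma_i$ on all of $\mathbb R^d$, so that $Z_ic_T=1$ and $Z\le1$. Take $g=p$ and $v=z$ in Step 2. All errors of order $\sqrt T$ and $T^{1/3}$ then disappear, and only $TJ(p)$ remains. ∎

## Appendix B. Proof of Theorem 2 (Adaptation to Smoothness)

Rescale space by $\epsilon=\sqrt T$, so that the temperature becomes $1$. This preserves $\mathcal B$ and $D:=\mathrm{KL}(p\|\hat p)$. It multiplies $J(p)$ by $T$, and the $j$-th derivatives of $\log p$ by $\epsilon^j$. Let $\gamma$ be the standard Gaussian density.

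**Step 1: A common inequality.** Put $u=\nabla\log(p/\hat p)$. Since $\nabla\log\hat p(X)=-\mathbb E[X-Q|X]$, we have $\mathbb E|u(X)|^2<\infty$.

At an equilibrium, the density of $X$ given $Q=\mu$ is $\pi_\mu=\gamma(\cdot-\mu)\,p/\hat p$. Thus (4) gives
$$D=\int\mathrm{KL}\big(\pi_\mu\|\gamma(\cdot-\mu)\big)\,\nu(d\mu)\le\tfrac12\mathbb E|u|^2 .$$

We have $\nabla\log\pi_\mu=u-(x-\mu)$. By Cauchy–Schwarz, $(1+|x|)|\nabla\pi_\mu|$ is integrable for $\nu$-almost every $\mu$. Hence $\int\nabla\pi_\mu=0$ and $\int\langle x-\mu,\nabla\pi_\mu\rangle=-d$. With $\mathbb E[X|Q]=Q$, these identities become
$$\mathbb E[u(X)|Q]=0,\qquad \mathbb E\langle X-Q,u(X)\rangle=\mathcal B .$$
For any vector field $\Psi\in L^2(\nu)$, it follows that
$$\mathbb E|u|^2=\mathcal B+\mathbb E\big\langle\nabla\log p(X)-\mathbb E[\Psi(Q)|X],\,u(X)\big\rangle .$$
Young's inequality now yields
$$D\le\mathcal B+\tfrac12\,\mathbb E\big|\nabla\log p(X)-\mathbb E[\Psi(Q)|X]\big|^2 . \tag{14}$$
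Taking $\Psi=0$ proves (a). Taking $\Psi=\nabla\log p$ proves (b), because $\mathbb E|X-Q|^2=d+\mathcal B$.

**Step 2: Choice of $\Psi$ for (c).** We have $|\nabla^jp|\le C\epsilon^jp$ for $j\le s$, and $p(x+v)\le e^{L\epsilon|v|}p(x)$.

Choose a smooth, compactly supported, signed kernel $\vartheta$ of integral one such that $\gamma*\vartheta$ has vanishing moments of orders $1,\dots,s$. This is possible because the conditions form a triangular system in the moments of $\vartheta$. Put
$$p_0=\vartheta*p,\qquad g=\gamma*p_0,\qquad \Psi=\nabla\log p_0 .$$
For small $\epsilon$, the function $p_0=p\,(1+O(\epsilon))$ is a positive density, and $|\nabla^j\Psi|\le C\epsilon^{j+1}$ for $0\le j\le s-1$. Taylor's formula, applied to $p$ and to $\nabla p$, gives $|g-p|+|\nabla g-\nabla p|\le C\epsilon^sp$.

Let $w(d\mu|x)$ be the law of $Q$ given $X=x$, and let $w^0(d\mu|x)=\gamma(x-\mu)p_0(\mu)\,d\mu/g(x)$. The absolute moments of $\mu-x$ under $w^0$ are bounded uniformly in $x$. Moreover,
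$$\int\Psi\,dw^0=\nabla\log g=\nabla\log p+O(\epsilon^s).$$
Thus (14) gives $D\le\mathcal B+C\epsilon^{2s}+\mathbb E|R(X)|^2$, where
$$R(x)=\int\big(\Psi(\mu)-\Psi(x)\big)\,(w-w^0)(d\mu|x).$$
With $Y=D+\epsilon^{2s}$, it suffices to show that
$$\mathbb E|R|^2\le C\epsilon^2Y+C\epsilon^{2s}. \tag{15}$$
Indeed, $D$ is finite by (a), so the term $C\epsilon^2D$ can be absorbed for small $\epsilon$.

**Step 3: Proof of (15).** Define
$$b(x)=\frac1{p(x)}\int_{B(x,2)}\big(\sqrt{\hat p}-\sqrt g\big)^2,\qquad \Gamma=\{b\le1,\ \hat p\ge p/2\}.$$
Since $\int(\sqrt p-\sqrt{\hat p})^2\le D$, Fubini's theorem gives $\mathbb E\,b\le CY$. Markov's inequality and the same Hellinger bound give $\mathbb P(X\notin\Gamma)\le CY$.

Fix $x\in\Gamma$. Then $\int_{B(x,2)}(\hat p+g)\le Cp(x)$. By Cauchy–Schwarz, the function $F=(\hat p-g)/p(x)$ satisfies $\int_{B(x,2)}|F|\le C\sqrt{b(x)}$.

For each integer $M$, we have $(1+|v|)^M\gamma(v)\le C_M\int_{B(v,1)}\gamma$. Integrating this against the mixing measures has two consequences:

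- The derivatives of $F$ of order $M$ are bounded by $C_M$ on $B(x,1)$.
- The absolute moments of $\mu-x$ of order $M$ under $w(\cdot|x)$ are bounded by $C_M$.

Taylor's formula and equivalence of norms on polynomials give, for $0<r\le1$ and $j<M$,
$$r^j|\nabla^jF(x)|\le C_M\big(r^{-d}\sqrt{b(x)}+r^M\big).$$
Take $r^{M+d}=\sqrt{b(x)}$, or let $r\to0$ if $b(x)=0$. With $M$ large in terms of $d$ and $s$, we get $|\nabla^jF(x)|\le Cb(x)^{(1-1/s)/2}$ for $0\le j\le s$.

Monomials are linear combinations of Hermite polynomials. Each moment of $\mu-x$ of order at most $s$ under $w$ therefore has the form $P(\nabla)\hat p(x)/\hat p(x)$, for a fixed polynomial $P$ of degree at most $s$. The same moment under $w^0$ is $P(\nabla)g(x)/g(x)$. The two differ by at most $Cb(x)^{(1-1/s)/2}$.

Expand $\Psi$ about $x$ to order $s-2$. The nonconstant coefficients are $O(\epsilon^2)$, and the remainder is $O(\epsilon^s|\mu-x|^{s-1})$. Hence $|R|^2\le C\epsilon^4b^{1-1/s}+C\epsilon^{2s}$ on $\Gamma$. By Jensen's inequality and $Y^{1/s}\ge\epsilon^2$,
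$$\mathbb E\big[|R|^2;\Gamma\big]\le C\epsilon^4Y^{1-1/s}+C\epsilon^{2s}\le C\epsilon^2Y+C\epsilon^{2s}.$$

Outside $\Gamma$, the Lipschitz bound on $\Psi$ gives $|R|^2\le C\epsilon^4(1+\mathbb E[|X-Q|^2|X])$. The law of $(X,Q)$ has relative entropy $D$ with respect to $\gamma(x-\mu)\,dx\,\nu(d\mu)$. With $A=8s\log(1/\epsilon)$, the variational formula for relative entropy gives
$$\tfrac14\,\mathbb E\big(|X-Q|^2-A\big)_+\le D+\log\big(1+2^{d/2}e^{-A/4}\big)\le CY .$$
Therefore $\mathbb E[|R|^2;\Gamma^c]\le C\epsilon^4(1+A)Y\le C\epsilon^2Y$. This proves (15) and (c).

**Step 4: Optimality of the exponent.** Return to the original scale. Let $p_1$ be a product of standard logistic densities, and set
$$p(x)=p_1(x)\big(1+\xi^{-s}\sin\xi x_1\big),\qquad \xi^2=\frac{2s\log(1/T)}T .$$
By symmetry, $p$ is a density. The derivatives of $\log p$ of orders $1,\dots,s$ are bounded uniformly for small $T$.

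For small $T$, we have $\int p\sin\xi x_1\ge\xi^{-s}/3$. For every $\nu$, on the other hand, $|\int\hat p\sin\xi x_1|\le e^{-T\xi^2/2}=T^s=o(\xi^{-s})$. Thus $\|p-\hat p\|_1\ge\xi^{-s}/4$, and Pinsker's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 3 (Global Convergence and Consistency)

After merging, $K\le CT_t^{-3d}$. The levels up to $t$ therefore use at most $Ct\,T_t^{-3d-9}=CT_t^{-3d-14}$ observations. This proves the bound on $T(n)$.

In Steps 1–3 we fix a level with $T$ sufficiently small, condition on the past, and write $\omega=\omega(T)$.

**Step 1: One observation.** We have $T^3\le N\alpha\le2T^3$. Throughout the learning stage,
$$\rho_i\ge(1-\alpha)^NT^4/K\ge T^4/(2K).$$
For a new observation $\xi$, put $\beta_i=\alpha w_i(\xi)/\rho_i\le2T^8$. Rule (1) reads
$$\rho_i^+=\rho_i(1-\alpha+\beta_i),\qquad \mu_i^+=\mu_i+\frac{\beta_i}{1-\alpha+\beta_i}(\xi-\mu_i)\in S .$$
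Let $\ell_i(x)=\log[\rho_i^+\kappa(x,\mu_i^+)/(\rho_i\kappa(x,\mu_i))]$. Taylor's formula gives, uniformly on $S$,
$$\ell_i(x)=\beta_i-\alpha+\frac{\beta_i}T\big\langle H(\mu_i)(x-\mu_i),\xi-\mu_i\big\rangle+O\big(T^7(\beta_i+\alpha)\big).$$
In particular, $|\ell_i|\le C(\beta_i+\alpha)/T$. Define
$$Y=\sum_i\int p\,w_i\ell_i,\qquad W=\sum_iq_i(\beta_i+\alpha),\qquad \chi=\sum_i\frac{q_i^2}{\rho_i}-1\ \ge\ \mathrm{KL}(q\|\rho).$$
Jensen's inequality gives $G_T(\nu^+)\le G_T(\nu)-Y$. Also $|Y|\le CW/T$ and $W\le3T^8$.

Put $m_i=\int p\,w_i\,(x-\mu_i)\,dx$. The inner-product term contributes $\frac\alpha T\sum_i\rho_i^{-1}\langle H(\mu_i)m_i,m_i\rangle\ge0$ to the mean of $Y$ over $\xi$. Hence
$$\mathbb E_\xi W=\alpha(\chi+2),\qquad \mathbb E_\xi Y\ge\alpha\chi-CT^7\alpha(\chi+2). \tag{16}$$

We also need to control the change in $\mathcal B$. Its integrand, and the $\mu$-gradient of that integrand, are $O(1/T)$. Since $w_i^+\propto w_ie^{\ell_i}$, we have $\sum_i|w_i^+-w_i|\le C\sum_iw_i|\ell_i|$. It follows that
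$$|\mathcal B(\nu^+)-\mathcal B(\nu)|\le CW/T^2 . \tag{17}$$

**Step 2: One learning stage.** Index the states of the stage by $k=0,\dots,N$. Put $\Xi_k=\alpha\sum_{j<k}\chi_j$ and $\Xi=\Xi_N$.

Let $D_j$ be any of the three martingale difference sequences $\pm(Y_j-\mathbb E_\xi Y_j)$ and $(W_j-\mathbb E_\xi W_j)/T$. Then
$$|D_j|\le CT^7,\qquad \mathbb E_\xi D_j^2\le CT^6\alpha(\chi_j+2).$$
Take $\Lambda=T^{-5}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\sum_{j<k}(\Lambda D_j-\Lambda^2\mathbb E_\xi D_j^2)$ is a supermartingale. By the maximal inequality, with probability at least $1-3e^{-1/T}$, all three sequences satisfy
$$\sum_{j<k}D_j\le\Lambda\sum_{j<k}\mathbb E_\xi D_j^2+\frac1{T\Lambda}\le CT\,\Xi_k+CT^4\qquad(k\le N).$$

On this event, (16) and (17) give, for $0\le j\le k\le N$,
$$G_k\le G_j-(\Xi_k-\Xi_j)+CT\,\Xi_k+CT^4, \tag{18}$$
$$|\mathcal B_j-\mathcal B_N|\le C\big(\Xi/T^2+T\big). \tag{19}$$
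Some $j<N$ has $\chi_j\le\Xi/T^3$. Apply (2) at that state, and pass to state $N$ using (18) and (19). With $\Delta=\Xi+T^3(\mathcal B_N)_+$, we obtain
$$T^3G_N\le C\Delta+CT^3\omega . \tag{20}$$
Taking $j=0$ in (18) also gives
$$G_k\le G_0-\Xi_k/2+CT^4\qquad(k\le N). \tag{21}$$

**Step 3: Passing to the next level.** We bound the effect of each remaining operation on $G$.

*Splitting.* Bregman projections satisfy $d_\phi(x,\Pi\mu)\le d_\phi(x,\mu)$ for $x\in S$. Projection can thus only lower $G_T$, and we may ignore it. Let $z_{ij}$ be the $j$-th coordinate of the vector $z_i(x)$ of Appendix A. Since $\nabla_\mu^2d_\phi(x,\mu)=H(\mu)+O(|x-\mu|)$,
$$\log\frac{\kappa(x,\mu_i\pm T^2e_j)}{\kappa(x,\mu_i)}=\pm T^{3/2}z_{ij}-\tfrac12T^3H_{jj}(\mu_i)+O\big(T^{7/2}|z_i|+T^5\big).$$
The remainder vanishes in the Euclidean case, and otherwise $\omega\ge T^{1/3}$. In both cases it is $O(T^3\omega(1+|z_i|^2))$.

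Averaging the kernels over the two signs produces the factor $\cosh(T^{3/2}z_{ij})$. Because $T^{3/2}|z_{ij}|\le CT$, its logarithm is at least $\frac12T^3z_{ij}^2-CT^4$. By Jensen's inequality over $i$ and $j$, splitting lowers $G_T$ by at least
$$\frac{T^3}{2d}\mathcal B_N-CT^3\omega\big(1+(\mathcal B_N)_+\big)\ \ge\ \frac{T^3}{4d}(\mathcal B_N)_+-CT^3\omega .$$
The last step uses $\mathcal B_N\ge-C\omega$ and the smallness of $\omega$.

*Cooling.* The inverse temperature increases by at most $T^4/5$, the divergence is bounded, and $c_T$ increases. So $G$ increases by at most $CT^4$.

*Merging.* Let $\bar\mu$ be the weighted centroid of the codevectors in a cube. For each of them,
$$\frac{\kappa(x,\mu_i)}{\kappa(x,\bar\mu)}=1+\frac{\langle H(\bar\mu)(x-\bar\mu),\mu_i-\bar\mu\rangle}{T_{t+1}}+O(T^4).$$
The linear terms cancel in the weighted sum, so merging costs at most $CT^4$.

*Regularizing.* This multiplies $f_\nu$ by at least $1-T^4$, so it also costs at most $CT^4$.

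**Step 4: Contraction.** Let $G^{(t)}$ be the value of $G$ at the start of the learning stage of level $t$. Step 3 and (21) give
$$G^{(t+1)}\le G^{(t)}-c\Delta+CT^3\omega .$$
Step 3 and (20) give
$$T^3G^{(t+1)}\le C\Delta+CT^3\omega .$$
Eliminating $\Delta$, we find
$$(1+cT_t^3)\,G^{(t+1)}\le G^{(t)}+CT_t^3\,\omega(T_t). \tag{22}$$
Since $\sum_te^{-1/T_t}<\infty$, the Borel–Cantelli lemma shows that (21) and (22) hold for all large $t$, almost surely.

Concavity and positivity of $\omega$ give $\omega(T_{t+1})\ge(T_{t+1}/T_t)\,\omega(T_t)\ge(1-T_t^5)\,\omega(T_t)$. Thus $R_t=(G^{(t)})_+/\omega(T_t)$ eventually satisfies
$$(1+cT_t^3/2)\,R_{t+1}\le R_t+CT_t^3 .$$
Because $\sum_tT_t^3=\infty$, it follows that $\limsup_tR_t\le2C/c$. By (21), $G_{T(n)}(\nu_n)\le C\omega(T(n))$ for all large $n$. Applying (3) to $\nu_n$ and to competing codebooks proves the two displayed bounds of the theorem.

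**Step 5: The histogram.** Let $\mathsf A_t$ average a function over each Voronoi cell of level $t$, with respect to Lebesgue measure. The cells are fixed before that level's observations arrive. Conditionally on the past, therefore,
$$\mathbb E\|\tilde p_t-\mathsf A_tp\|_1\le\sqrt{K/N}\le T_t^{9/2}.$$
Changing one observation changes this norm by at most $2/N$. By the bounded differences inequality, the norm exceeds its mean by $T_t$ with probability at most $e^{-NT_t^2/2}$. These probabilities are summable, so $\|\tilde p_t-\mathsf A_tp\|_1\to0$ almost surely.

Next, $f_\nu\le\max_i\kappa(\cdot,\mu_i)$, so Step 4 gives
$$\mathbb E\min_id_\phi(X,\mu_i)\le T_t\,\mathcal F_{T_t}=O\big(T_t\log(1/T_t)\big)\to0 .$$
Balls of a fixed radius centered in the support of $X$ have probability bounded below, by compactness. The distance to the codebook hence tends to zero uniformly on the support.

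Let $x$ be a Lebesgue density point of $\{p>0\}$, and fix $\delta>0$. For all small $r$, every point at distance $r$ from $x$ lies within $\delta r$ of the support. The cells are convex. If the cell of $\mu_i$ contains $x$ and leaves $B(x,r)$, it contains a point $x'$ with $|x'-x|=r$. Since $d_\phi$ is comparable to squared distance,
$$r\le|x-\mu_i|+|x'-\mu_i|\le C\big(\delta r+o(1)\big).$$
For $\delta<1/(2C)$ this is eventually impossible. So the diameter of the cell containing $x$ tends to zero for almost every $x\in\{p>0\}$.

Finally, $\mathsf A_t$ preserves integrals and contracts $L^1$. For any continuous $g$ on $S$,
$$\|p-\mathsf A_tp\|_1=2\int_{\{p>0\}}(p-\mathsf A_tp)_+\le4\|p-g\|_1+2\int_{\{p>0\}}|g-\mathsf A_tg| .$$
The last integral tends to zero by bounded convergence, and $\|p-g\|_1$ can be made arbitrarily small. ∎

## Appendix D. Proof of Theorem 4 (Optimality of the Tree-Structured Architecture)

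Condition on the history up to the time at which the upper layers are frozen. The later observations routed to leaf $j$ are independent with density $p_j=p\mathbf 1_{\tilde S_j}/\pi_j$, which satisfies Assumption 1.

Let $G_{j,t}$ be the value of $G_{T_t}(\nu_{j,t})$ for the source $p_j$. Appendix C shows that $G_{j,t}\to0$ and $\|\hat p_{j,t}-p_j\|_{L^1(S)}\to0$ almost surely. The strong law of large numbers gives $\hat\pi_{j,t}\to\pi_j$. Summing over the finitely many leaves proves the $L^1$ assertion.

The pooled codebook $\nu=\sum_j\hat\pi_{j,t}\nu_{j,t}$ satisfies $f_\nu\ge\hat\pi_{j,t}f_{\nu_{j,t}}$ for every $j$. Hence $\mathcal F_t^{\rm tree}\ge\mathcal F_{T_t}(\nu)\ge\mathcal F^*_{T_t}$. On the other hand,
$$\mathcal F_t^{\rm tree}+\mathbb E\log\frac{p(X)}{c_{T_t}(X)}=\sum_j\pi_jG_{j,t}+\sum_j\pi_j\log\frac{\pi_j}{\hat\pi_{j,t}}\to0 .$$
By (3), $\mathcal F^*_{T_t}+\mathbb E\log(p(X)/c_{T_t}(X))\ge-C\omega(T_t)$. Subtracting shows that the gap tends to zero.

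For the histogram, intersecting a Voronoi cell with $\tilde S_j$ cannot increase its diameter. The sampling and averaging estimates in Step 5 of Appendix C then apply within each leaf, with cells of zero volume omitted. Summing over the leaves completes the proof. ∎
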